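# ON THE SMALLEST BIAS ATTAINABLE BY A DATA-DRIVEN BANDWIDTH IN KERNEL ESTIMATION OF DENSITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chacón and Tenreiro showed that a suitable bandwidth, depending on the unknown density $f$, makes the kernel estimator of $\psi_r=\int f^{(r)}f$ exactly unbiased. We ask how much of the bias can be removed by a bandwidth computed from the data, with no restriction on the variance. We consider kernels with nonnegative Fourier transform and Sobolev balls of smoothness $s>r/2$. For $r=0$ the bias can be made arbitrarily small at any sample size $n\ge2$. For even $r\ge2$ it cannot: the smallest worst-case bias over the ball has exact order $n^{-\frac{2r+2}{2r+1}\cdot\frac{2s-r}{2s+1}}$. If $|\psi_r|$ is bounded away from zero and the class remains nondegenerate, the exact order is $n^{-2(2s-r)/(r+1)}$. The lower bounds hold for every estimator that has the sign of $\psi_r$. Over the whole ball, the optimal order of bias is compatible with variance $O(n^{-1})$ if and only if $s\ge r+1/2$.

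**Keywords:** Bandwidth selector, bias-annihilating bandwidth, density functional, minimax bias, nonnegative estimator.

**AMS Subject Classification (2020):** 62G05, 62G20, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with a common unknown density $f$, and let $r$ be even. The functional $\psi_r=\int f^{(r)}f=(-1)^{r/2}\int (f^{(r/2)})^2$ is commonly estimated by

$$\hat\psi_r(g)=\frac1{n^2g^{r+1}}\sum_{i,j=1}^nL^{(r)}\Big(\frac{X_i-X_j}{g}\Big),$$

where $L$ is a kernel and $g>0$ a bandwidth. The cases $r=2,4,6$ underlie plug-in smoothing rules for histograms and kernel density estimators.

Hall and Marron (1987) deleted the terms with $i=j$. Jones and Sheather (1991) kept them and used them to cancel the leading smoothing bias. Chacón and Tenreiro (2009) then proved that the cancellation can be made exact: under mild conditions there is a bandwidth $g_{\rm BA}=g_{\rm BA}(f)$ with $\mathbb E\hat\psi_r(g_{\rm BA})=\psi_r$. They noted that this gives an unbiased oracle rather than an unbiased estimator, and they proposed $g_{\rm BA}$ as the target for data-driven selectors. This suggests the question studied here. *How close can a data-driven bandwidth come to the defining property of $g_{\rm BA}$?*

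The optimality theory for $\psi_r$ concerns the total estimation error; see Bickel and Ritov (1988), Wu (1995), Laurent (1997) and Giné and Nickl (2008). It gives no lower bound on the bias alone. Neither do nonexistence theorems for unbiased estimators, such as those of Bickel and Lehmann (1969). The inequalities of Liu and Brown (1993), Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the bias when the variance is constrained. For general estimators some constraint is necessary, because the bias of the Hall–Marron estimator vanishes as $g\to0$, even when $n=2$.

A bandwidth selector faces a different obstacle. If the Fourier transform of $L$ is nonnegative, then $\hat\psi_r(g)$ has the sign of $\psi_r$ however $g$ is chosen. Conflicts between nonnegativity and unbiasedness are familiar from variance components (LaMotte, 1973; Hartung, 1981), multinomial models (Hoeffding, 1984) and Monte Carlo methods (Jacob and Thiery, 2015). Those works deal with existence, or with quadratic estimators in linear models. We know of no earlier rate for the bias that the sign constraint forces on estimators of $\psi_r$. We determine this rate over Sobolev balls, with upper and lower bounds that match up to constants.

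Section 2 reduces the problem to one about nonnegative statistics. Section 3 gives the exact orders of the smallest bias and a zero–one law for the relative bias. Section 4 describes the cost in variance. The proofs are collected in Section 5.

## 2. Bandwidth selectors and nonnegative statistics

Write $\varphi_u(t)=\int e^{itx}u(x)dx$ and

$$\theta_a(u)=\frac1{2\pi}\int|t|^{2a}|\varphi_u(t)|^2dt,\qquad \theta=\theta_{r/2}.$$

We understand $\psi_r$ as $(-1)^{r/2}\theta(f)$ whenever this is finite, and we put $\hat\theta(g)=(-1)^{r/2}\hat\psi_r(g)$. Fix a real number $s>r/2$ and let $\alpha=2s-r$. For $m\ge0$ and $M>0$ define

$$\mathcal F(m,M)=\{f\text{ a density on }\mathbb R:\ \theta(f)\ge m,\ \theta_s(f)\le M\}.$$

Thus $\mathcal F(0,M)$ is the whole Sobolev ball. We use two assumptions.

- **(L)** $L$ is continuous, symmetric and integrable, with $\int L=1$, $\varphi_L\ge0$ and $\int t^r\varphi_L(t)dt<\infty$.
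- **(D)** Some density $f_0$ has $\theta(f_0)>m$ and $\theta_s(f_0)<M$.

Condition (L) holds for the Gaussian-based kernels of every order and for the trapezoidal superkernel, which are the kernels in the examples of Chacón and Tenreiro (2009). Condition (D) excludes degenerate classes and is automatic when $m=0$.

A *selector* is any measurable function $\hat g=\hat g(X_1,\dots,X_n)>0$. Our object of study is

$$\mathcal B_n(m,M)=\inf_{\hat g}\ \sup_{f\in\mathcal F(m,M)}\big|\mathbb E_f\hat\psi_r(\hat g)-\psi_r\big|.$$

If the infimum and the supremum are exchanged, the value is zero, by the existence of $g_{\rm BA}$.

An empirical version of the equation $\mathbb E\hat\theta(g)=\theta(f)$, which defines $g_{\rm BA}$, is $\hat\theta(g)=T$, where $T$ is a pilot estimate of $\theta(f)$. This equation can always be solved when $T>0$.

**Proposition 1.** *Assume (L) and let $n\ge2$.*

a) *Every selector satisfies $\hat\theta(\hat g)\ge0$, and every statistic $T>0$ equals $\hat\theta(\hat g)$ for some selector. Hence*
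$$\mathcal B_n(m,M)=\inf_{T\ge0}\ \sup_{f\in\mathcal F(m,M)}|\mathbb E_fT-\theta(f)|.$$

b) *If $r=0$, then $\mathcal B_n(m,M)=0$. For $r\ge2$, the infimum in a) becomes zero if $T$ may take negative values.*

The lower bounds below therefore cover all multistage and solve-the-equation rules based on a kernel satisfying (L). They also cover $\psi_r(\hat f)$ for an arbitrary density estimator $\hat f$. **From now on $r\ge2$.**

## 3. The smallest attainable bias

We begin with classes on which the functional stays away from zero.

**Theorem 1.** *Assume (L) and (D), with $m>0$ and $M$ fixed.*

a) *As $n\to\infty$,*
$$\mathcal B_n(m,M)\asymp n^{-2\alpha/(r+1)}.$$
*This order is attained by selectors that depend on neither $s$ nor $M$.*

b) *For every sequence of selectors $\hat g_n$ and every positive sequence $\delta_n\to0$, there is a single $f\in\mathcal F(m,M)$ at which the bias of $\hat\psi_r(\hat g_n)$ is not $O(\delta_nn^{-2\alpha/(r+1)})$.*

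The lower bound rests on the following observation. If a nonnegative statistic has small bias, then $\theta$ is approximately the second moment form of a nonnegative random measure. Such a form is no larger at $u$ than at $w$ whenever $|u|\le w$. The functional $\int u^2$ has this monotonicity, but $\int(u^{(r/2)})^2$ does not for $r\ge2$. Positivity conditions of a similar kind occur in the realizability problem for point processes (Kuna, Lebowitz and Speer, 2007). The upper bound uses an average of products of nonnegative factors, in the spirit of the Poisson estimators discussed by Jacob and Thiery (2015).

Over the whole ball a second and stronger obstruction appears. Put

$$\gamma=\frac{2r+2}{2r+1}\cdot\frac{2s-r}{2s+1},\qquad A_n=n^{\gamma/\alpha}.$$

Fix an even $C^\infty$ function $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\lambda=1-(1-\omega)^2$, and for $A>0$ define

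$$\Gamma_A(x)=\frac1{2\pi}\int t^r\lambda(t/A)e^{itx}dt,\qquad U_A=\frac1{n(n-1)}\sum_{i\ne j}\Gamma_A(X_i-X_j).$$

This is an estimator of Hall–Marron type with a superkernel. Let $\hat g_A$ be the smallest solution of

$$\hat\theta(g)=\max\{U_A,A^{-\alpha}\}.\tag{1}$$

**Theorem 2.** *Assume (L). There are positive constants $c,C,n_0$, depending only on $r$ and $s$, such that for all $M>0$ and $n\ge n_0$,*

$$cM^{\frac{r+1}{2s+1}}n^{-\gamma}\le\mathcal B_n(0,M)\le CM^{\frac{r+1}{2s+1}}n^{-\gamma}.$$

*For each fixed $M$, the order $n^{-\gamma}$ is attained by $\hat g_{A_n}$.*

For comparison, a nonrandom bandwidth with a kernel of high enough order balances $n^{-1}g^{-r-1}$ against $g^\alpha$ and has bias $O(n^{-\alpha/(2s+1)})$. The best use of the data multiplies this exponent by exactly $(2r+2)/(2r+1)$, which is $10/9$ for $\psi_4$.

**Example 1.** We have $\gamma>1/2$ if and only if $s>r+1/(4r+6)$. This is therefore the exact condition for some selector to have bias $o(n^{-1/2})$ uniformly over the ball. For instance, over the densities with $\int(f^{(4)})^2\le M$, every selector for $\psi_4$ has worst-case bias at least $cn^{-40/81}$, however large a variance is accepted.

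The densities used for the lower bound in Theorem 2 are widely spread and have small $\theta(f)$. Measuring the bias in relative terms removes the role of the scale. For $m>0$, the class $\mathcal F(m,M)$ is a dilation of $\mathcal F(1,Mm^{-(2s+1)/(r+1)})$, so it is enough to consider

$$\mathcal R_n(M)=\inf_{\hat g}\ \sup_{f\in\mathcal F(1,M)}\big|\mathbb E_f\hat\psi_r(\hat g)/\psi_r-1\big|.$$

Here $M$ measures the difficulty of the class. Letting $g\to\infty$, which amounts to estimating $\psi_r$ by zero, shows that $\mathcal R_n(M)\le1$.

**Theorem 3.** *Assume (L) and let $M_n\to\infty$.*

a) *If $M_nn^{-2\alpha/(2r+1)}\to0$, then $\mathcal R_n(M_n)\to0$.*

b) *If $M_nn^{-2\alpha/(2r+1)}\to\infty$, then $\mathcal R_n(M_n)\to1$.*

Thus, until $n$ reaches the order $M^{(2r+1)/(4s-2r)}$, no selector improves asymptotically on the worst-case relative bias of the estimate zero.

## 4. The cost in variance

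The next result gives the smallest order of bias over the whole ball for every variance budget that is at least as large as the squared Bickel–Ritov rate. Part a) uses standard tools, namely the random perturbations of Bickel and Ritov (1988) and the chi-square change-of-expectation inequality (see Derumigny and Schmidt-Hieber, 2023). Theorem 2 adds that the trade-off in a) comes to an end.

**Theorem 4.** *Assume (L) and (D), and let $v\ge\max\{n^{-1},n^{-4\alpha/(4s+1)}\}$. The constants below do not depend on $n\ge2$ or $v$.*

a) *Any estimator of $\psi_r$ with variance at most $v$ throughout $\mathcal F(m,M)$ has worst-case bias at least $c(n^2v)^{-\alpha/(2r+1)}$ on that class.*

b) *Let $A=\min\{(n^2v)^{1/(2r+1)},A_n\}$. Uniformly on $\mathcal F(0,M)$, the estimator $\hat\psi_r(\hat g_A)$ has variance at most $Cv$ and absolute bias at most $C\max\{(n^2v)^{-\alpha/(2r+1)},n^{-\gamma}\}$.*

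c) *Selectors with bias $O(n^{-\gamma})$ and variance $O(n^{-1})$, uniformly on $\mathcal F(0,M)$, exist if and only if $s\ge r+1/2$. In that case $\hat g_{A_n}$ has both properties. If moreover $L$ is the Gaussian kernel, then $\hat g_{A_n}/g_{\rm BA}\to1$ in probability for each $f\in\mathcal F(0,M)$.*

Over the whole ball, therefore, accepting a variance of larger order than $n^{-1}+n^{-2\alpha/(2s+1)}$ does not reduce the order of the bias any further. The threshold $r+1/2$ in c) lies above the classical threshold $r+1/4$ for root-$n$ estimation.

**Remark 1.** The situation in Theorem 1 is different. By Theorem 4a), any estimator with worst-case bias $O(n^{-2\alpha/(r+1)})$ has worst-case variance at least $cn^{2r/(r+1)}$ for large $n$. The selector constructed for Theorem 1 shows that the lower bound is sharp, but it is not a practical proposal. We do not determine the optimal constants in any of these results.

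## 5. Proofs

The letters $c,C$ denote positive constants. They may depend on $r,s,m,M$ and on fixed auxiliary functions, but not on $n$ or on the statistic considered. We write $|\cdot|$ for the Euclidean norm, $y_\pm=\max\{\pm y,0\}$, and $\varphi_n$ for the empirical characteristic function. The variables $\varepsilon_j$ are independent symmetric signs.

*Proof of Proposition 1.* a) By Fourier inversion,

$$\hat\theta(g)=\frac1{2\pi}\int t^r\varphi_L(gt)|\varphi_n(t)|^2dt\ge0.\tag{2}$$

The function $L^{(r)}$ is bounded and continuous, vanishes at infinity, and satisfies $(-1)^{r/2}L^{(r)}(0)>0$. So $\hat\theta$ is continuous, tends to $\infty$ as $g\to0$, and tends to $0$ as $g\to\infty$. If $T>0$, then $\hat g=\min\{g:\hat\theta(g)\le T\}$ is measurable and $\hat\theta(\hat g)=T$. Finally, any $T\ge0$ can be made positive by adding an arbitrarily small constant.

b) Consider the estimator without diagonal terms, with Gaussian kernel and bandwidth $g$. For every $A>0$ its absolute bias is

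$$\frac1{2\pi}\int t^r(1-e^{-g^2t^2/2})|\varphi_f(t)|^2dt\le g^2A^{r+3}+MA^{-\alpha}.$$

Hence the bias tends to zero uniformly as $g\to0$. For $r=0$ this estimator is positive. □

We record some elementary facts for $r\ge2$. Split $\int|\varphi_f|$ at $|t|=\theta(f)^{1/(r+1)}$ and apply the Cauchy–Schwarz inequality to the tail. This shows that a density with $\theta(f)<\infty$ is continuous, with

$$\|f\|_\infty\le C\theta(f)^{1/(r+1)}.\tag{3}$$

On $\mathcal F(0,M)$ we have $\theta(f)\le1+M$. The mean $P_A=\mathbb EU_A=(2\pi)^{-1}\int t^r\lambda(t/A)|\varphi_f(t)|^2dt$ satisfies

$$0\le\theta(f)-P_A\le MA^{-\alpha}.\tag{4}$$

Let $h=\Gamma_A*f$. The Hoeffding decomposition is $U_A=P_A+2D_1+D_2$, where $D_1=n^{-1}\sum_i\{h(X_i)-P_A\}$ and $D_2$ is degenerate. The Cauchy–Schwarz inequality and Plancherel's identity give

$$\|h\|_\infty^2\le CA^{r+1}P_A,\qquad \mathbb Eh(X_1)^2\le\|f\|_\infty\|h\|_2^2\le C\|f\|_\infty A^rP_A,\tag{5}$$

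$$\mathbb ED_2^2\le\frac{2\,\mathbb E\Gamma_A(X_1-X_2)^2}{n(n-1)}\le C\|f\|_\infty\frac{A^{2r+1}}{n^2}.\tag{6}$$

Next let $b\in C_c^\infty(0,1)$, $\delta>0$ and $u\in\mathbb R^N$, and put $w=\sum_ju_jb(\cdot/\delta-j+1)$. Then

$$\theta(w)=\delta^{1-r}|u|^2\theta(b),\qquad\theta_s(w)\le C\delta^{1-2s}|u|^2.\tag{7}$$

Indeed, the supports are disjoint, so the corresponding identity holds at every integer order. Hölder's inequality then gives the bound at order $s$.

For the lower bound in Theorem 1 we use the Sobolev norm $\|u\|^2=\theta_0(u)+\theta_s(u)$. Note that $\theta(u)\le\|u\|^2$ and $\|u\|_\infty\le C\|u\|$. Given a compact interval $I$, let $\mathcal V_0$ be the space of $C^\infty$ functions supported in $I$ with integral zero, and let $\mathcal V$ be its closure in this norm.

**Lemma 1.** *Let $f_0$ be a density with $\theta_s(f_0)<\infty$ and $\eta=\min_If_0>0$. Let $\epsilon>0$ be so small that $\|u\|\le\epsilon$ implies $\|u\|_\infty\le\eta/2$. There is $c>0$ such that, for all $n$ and all statistics $T\ge0$,*

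$$\beta:=\sup_{u\in\mathcal V,\ \|u\|\le\epsilon}|\mathbb E_{f_0+u}T-\theta(f_0+u)|\ge cn^{-2\alpha/(r+1)}.$$

*Proof.* We may assume that $\beta\le1$ and $I=[0,\ell]$. The measure $\mu(dx)=T(x)\prod_if_0(x_i)\,dx$ on $\mathbb R^n$ is nonnegative and has mass at most $\theta(f_0)+1$. For bounded $u$ supported in $I$, put

$$Y_u(x)=\sum_{i:\,x_i\in I}\frac{u(x_i)}{f_0(x_i)},\qquad q(u)=\frac12\int Y_u^2\,d\mu.$$

We first show that

$$|q(u)-\theta(u)|\le C\big(\beta\|u\|^2+n\|u\|_\infty^2\big),\qquad u\in\mathcal V_0.\tag{8}$$

Both sides are homogeneous of degree two, so we may assume $\|u\|^2+n\|u\|_\infty^2=\min\{\epsilon/2,\eta/4\}^2$. Then $\zeta=4n\|u\|_\infty^2/\eta^2\le1/4$. Since $e^{y-y^2}\le1+y\le e^y$ for $|y|\le1/2$, we have for $j=0,\pm1,\pm2$

$$\mathbb E_{f_0+ju}T\le\int e^{jY_u}d\mu\le e^\zeta\,\mathbb E_{f_0+ju}T.$$

Hence $\int e^{jY_u}d\mu=\theta(f_0+ju)+O(\beta+\zeta)$. The parallelogram identity for $\theta$ gives

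$$\int\{\cosh(jY_u)-1\}\,d\mu=j^2\theta(u)+O(\beta+\zeta),\qquad j=1,2.$$

Comparing power series shows that, for all real $y$,

$$\frac{16(\cosh y-1)-(\cosh2y-1)}{12}\le\frac{y^2}2\le\cosh y-1.$$

Integrating at $y=Y_u$ gives $q(u)=\theta(u)+O(\beta+\zeta)$. In view of the normalization and $\beta\le1$, this is (8).

Now fix a nonzero $b\in C_c^\infty(0,1)$ that is nonnegative and symmetric about $1/2$. Let $b^*(x)=b(x)\sin\{k(x-1/2)\}$, so that $\int b^*=0$ and $|b^*|\le b$. Because $r\ge2$, we can fix $k$ so large that $\theta(b^*)\ge5\theta(b)$.

For an integer $N$ and $1\le j\le N$, let $b_j(x)=b(Nx/\ell-j+1)$, and define $b_j^*$ in the same way. With $\bar b(x)=b(x/\ell)$ and $\bar\varepsilon=N^{-1}\sum_j\varepsilon_j$, the functions

$$u^*=\sum_j\varepsilon_jb_j^*,\qquad u^\circ=\sum_j\varepsilon_jb_j-\bar\varepsilon\,\bar b$$

belong to $\mathcal V_0$. Their sup norms are at most $C$ and, by (7), their Sobolev norms are at most $CN^s$. Moreover,

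$$\theta(u^*)\ge5\ell^{1-r}N^r\theta(b),\qquad\theta(u^\circ)\le2\ell^{1-r}N^r\theta(b)+C.$$

On the other hand, $|Y_{b_j^*}|\le Y_{b_j}$ and $q(\bar b)\le Cn^2$. Therefore

$$\mathbb E_\varepsilon q(u^*)=\sum_jq(b_j^*)\le\sum_jq(b_j)=\mathbb E_\varepsilon q(u^\circ+\bar\varepsilon\bar b)\le2\,\mathbb E_\varepsilon q(u^\circ)+Cn^2/N.$$

Applying (8) to $u^*$ and $u^\circ$, we obtain

$$N^r\le C\big(\beta N^{2s}+n+n^2/N\big).$$

Take $N=\lceil C_1n^{2/(r+1)}\rceil$. Then $n\le C_1^{-r}N^r$ and $n^2/N\le C_1^{-r-1}N^r$. For $C_1$ large enough it follows that $\beta\ge cN^{-\alpha}$. □

*Proof of Theorem 1.* a) Take $f_0$ from (D) and a compact interval $I$ on which it is positive. For small $\epsilon$, all the densities in Lemma 1 belong to $\mathcal F(m,M)$. This proves the lower bound.

For the upper bound we treat low and high frequencies separately. Let $W$ be the Schwartz function with $\varphi_W=\omega$. For $0<\delta\le1/2$ put

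$$\chi_\delta(x)=W^{(r/2)}(x)-\delta^{r/2+1}W^{(r/2)}(\delta x).$$

The rapid decay of $W^{(r/2)}$ gives a constant $C_0$ with $\sum_{j\in\mathbb Z}|\chi_\delta(x-j)|\le C_0$ for all $x$ and $\delta$. Define $A$ and $K$ by

$$\frac{\Gamma_A(0)}{n-1}=\frac m{16},\qquad K^{r+1}=\frac m{2C_0^2}\binom n2.$$

Since $\Gamma_A(0)=A^{r+1}\Gamma_1(0)$, we have $A\asymp n^{1/(r+1)}$ and $K\asymp A^2$. Let $n$ be large enough that $K\ge2A$, write $\chi=\chi_{A/K}$, and put

$$Q=\frac1{2\pi}\int t^r\{\omega(t/K)-\omega(t/A)\}^2|\varphi_f(t)|^2dt.$$

The sum $\lambda(t/A)+\{\omega(t/K)-\omega(t/A)\}^2$ lies in $[0,1]$ and equals one for $|t|\le K$. Therefore

$$0\le\theta(f)-P_A-Q\le MK^{-\alpha},\qquad Q\le MA^{-\alpha}.\tag{9}$$

Define

$$S=\mathbb E_\varepsilon\prod_{i=1}^n\Big\{1+\frac1{C_0}\sum_{j\in\mathbb Z}\varepsilon_j\chi(KX_i-j)\Big\},\qquad T=\Big(U_A-\frac m2\Big)_++\frac m2S.$$

Every factor in the product lies in $[0,2]$, so $T\ge0$.

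We first compute $\mathbb E_fS$. Let $G(y)=\int\chi\{K(x-y)\}f(x)dx$. Then

$$|\varphi_G(t)|=K^{-1-r/2}|t|^{r/2}\,|\omega(t/K)-\omega(t/A)|\,|\varphi_f(t)|,$$

which vanishes outside $[-2K,2K]$. Parseval's identity for Fourier series on $[-\pi K,\pi K]$ gives

$$\sum_jG(j/K)^2=K\int G^2=K^{-r-1}Q.$$

By independence, $\mathbb E_fS=\mathbb E_\varepsilon(1+Y)^n$ with $Y=C_0^{-1}\sum_j\varepsilon_jG(j/K)$. By the choice of $K$, the variance $\sigma^2$ of $Y$ satisfies $\binom n2\sigma^2=2Q/m$. The odd moments of $Y$ vanish, and Khintchine's inequality gives $\mathbb EY^{2j}\le(2j)!\,\sigma^{2j}/(2^jj!)$. Hence

$$0\le\mathbb E_fS-1-\frac{2Q}m\le\sum_{j\ge2}\frac{(n^2\sigma^2/2)^j}{j!}\le CQ^2.\tag{10}$$

Next we control the truncation. Let $V_A=(2\pi)^{-1}\int t^r\lambda(t/A)|\varphi_n(t)|^2dt\ge0$. Then

$$U_A=\frac{nV_A-\Gamma_A(0)}{n-1}\ge V_A-\frac m{16}.$$

By (4), $P_A\ge(15/16)^2m$ for large $n$, uniformly on the class. On the event $\{U_A<m/2\}$ we therefore have $V_A<9m/16\le(4/5)^2P_A$. On this event, the Cauchy–Schwarz inequality in the Fourier domain gives

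$$\frac1n\sum_ih(X_i)\le(V_AP_A)^{1/2}\le\tfrac45P_A,$$

that is, $D_1\le-P_A/5$. Since $U_A\ge-m/16$, Bernstein's inequality together with (3) and (5) yields

$$\mathbb E(m/2-U_A)_+\le m\exp\Big\{-\frac{cn}{A^r+n^{1/2}}\Big\}\le m\exp\{-cn^{1/(r+1)}\}.\tag{11}$$

Combining (9), (10) and (11),

$$|\mathbb E_fT-\theta(f)|\le C\big(K^{-\alpha}+A^{-2\alpha}+e^{-cn^{1/(r+1)}}\big)\le Cn^{-2\alpha/(r+1)}.$$

Applying Proposition 1 to $T+e^{-n}$ gives the required selector. Its construction involves neither $s$ nor $M$.

b) Let $f_0$, $I$ and $\epsilon$ be as in the lower bound, and let $T_n=\hat\theta(\hat g_n)$. On the complete metric space $\{u\in\mathcal V:\|u\|\le\epsilon\}$ we have $f_0/2\le f_0+u\le3f_0/2$. So the map $u\mapsto\mathbb E_{f_0+u}T_n$ is either identically infinite or continuous. The sets

$$F_k=\big\{u:\ |\mathbb E_{f_0+u}T_n-\theta(f_0+u)|\le k\delta_nn^{-2\alpha/(r+1)}\text{ for all }n\ge k\big\}$$

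are therefore closed. If they covered the space, then by Baire's theorem one of them would contain a ball of $\mathcal V$, with center $u_1$ say. Since $\delta_n\to0$, this would contradict Lemma 1 applied at $f_0+u_1$. □

Theorems 2 and 3 follow from the next two lemmas.

**Lemma 2.** *For $n\ge2$, $A>0$ and $f\in\mathcal F(0,M)$,*

$$|\mathbb E_f\hat\theta(\hat g_A)-\theta(f)|\le C\tau,\qquad\text{where }\tau=(M+1)A^{-\alpha}+A^{r+1}n^{-(2r+2)/(2r+1)}.$$

*Proof.* By (1) and (4) it is enough to show that $\mathbb E(U_A)_-\le C\tau$. Put $y=P_A+\tau$. Then $y\ge\theta(f)$, so $\|f\|_\infty\le Cy^{1/(r+1)}$ by (3). The definition of $\tau$ gives

$$A^{2r+1}/n^2\le\tau^{2-1/(r+1)},\qquad A^r/n\le\tau^{r/(r+1)},\qquad A^{r+1}/n^2\le\tau.$$

Since $\tau\le y$, (6) yields $\mathbb ED_2^2\le C\tau y$. From (5),

$$\mathbb ED_1^4\le C\Big[\frac{\{\mathbb Eh(X_1)^2\}^2}{n^2}+\frac{\|h\|_\infty^2\,\mathbb Eh(X_1)^2}{n^3}\Big]\le Cy^4\Big[(\tau/y)^{\frac{2r}{r+1}}+(\tau/y)^{1+\frac r{r+1}}\Big]\le C\tau y^3.$$

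Finally,

$$(U_A)_-\le\tau+(y/2+2D_1)_-+(y/2+D_2)_-\le\tau+CD_1^4/y^3+CD_2^2/y,$$

and taking expectations completes the proof. □

**Lemma 3.** *For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $r$ and $s$, such that $\mathcal R_n(C_\epsilon n^{2\alpha/(2r+1)})\ge1-\epsilon$ for all large $n$.*

*Proof.* We average the mean of a nonnegative statistic over spheres of perturbations. The average turns out to be nearly log-convex in the squared radius, whereas $\theta$ grows only linearly.

*The family of densities.* Fix a density $f_0\in C_c^\infty(\mathbb R)$ that is positive on $[0,1]$ and has $\theta(f_0)\ge1$. Fix a nonzero $b\in C_c^\infty(0,1)$ with $0\le b\le\min_{[0,1]}f_0$. Let $\Lambda\ge1$ be a constant to be chosen later; in this proof $c$ and $C$ do not depend on $\Lambda$. Set

$$N=\big\lceil(\Lambda^{3/2}n)^{2/(2r+1)}\big\rceil,\qquad d=N-1,\qquad\rho^2=\Lambda N^{1-r},\qquad\kappa=\frac{n\rho^2}{2N}.$$

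For fixed $\Lambda$, we have $\rho\to0$ and $\kappa\to\infty$ as $n\to\infty$. Also, for $n\ge2$,

$$\kappa^2\le N/4\le d,\qquad n\rho^3/N\le N^{1-r/2}\le1.\tag{12}$$

Let $b_j(x)=b(Nx-j+1)$ and $\Pi=\{z\in\mathbb R^N:\sum_jz_j=0\}$. For $z\in\Pi$ define

$$Z(z)=\frac1N\sum_je^{z_j},\qquad u_j=\frac{e^{z_j}}{Z(z)}-1,\qquad f_z=f_0+\sum_ju_jb_j.$$

Each $p_j=f_0-\sum_ib_i+Nb_j$ is a density, and $f_z=\sum_j\frac{e^{z_j}}{NZ(z)}p_j$ is a mixture of these.

Let $T\ge0$ have $\mathbb E_{f_0}T<\infty$. Expanding the $n$-fold product of the mixture gives

$$\mathbb E_{f_z}T=Z(z)^{-n}\int_\Pi e^{\langle z,y\rangle}\mu(dy),\tag{13}$$

where $\mu$ is a finite nonnegative measure that does not depend on $z$. Explicitly, each $(j_1,\dots,j_n)$ contributes the mass $N^{-n}\int T(x)\prod_ip_{j_i}(x_i)dx$ at the projection onto $\Pi$ of its vector of counts.

For $z\in\Pi$ with $|z|\le1$, Taylor's formula and $\sum_j|z_j|^3\le|z|^3$ give

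$$\log Z(z)=\frac{|z|^2}{2N}+O\Big(\frac{|z|^3}N\Big),\qquad|u-z|\le C|z|^2.\tag{14}$$

For $k=0,1,2$, let $H_k$ be the average of $\mathbb E_{f_z}T$ over the sphere $\{z\in\Pi:|z|^2=k\rho^2\}$.

*A three-sphere inequality.* If $\xi$ is uniform on the unit sphere of $\Pi$, the formula for its even moments gives $\mathbb Ee^{\langle\xi,y\rangle}=\Omega(|y|^2/2d)$, where

$$\Omega(x)=\sum_{j\ge0}\frac{x^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}d\Big)^{-1}.$$

Write $x_y=\rho^2|y|^2/2d$. By (12), (13) and (14), for large $n$,

$$cH_k\le e^{-k\kappa}\int\Omega(kx_y)\,\mu(dy)\le CH_k,\qquad k=0,1,2.\tag{15}$$

The product in the definition of $\Omega$ lies between $e^{-j(j-1)/d}$ and $1$. Jensen's inequality for the Poisson distribution with mean $x$ therefore gives

$$e^{x-x^2/d}\le\Omega(x)\le e^x,\qquad x\ge0.$$

If $x\le2\kappa$, these bounds and $\kappa^2\le d$ imply $\Omega(x)\le e^8\,\Omega(2x)^{1/2}$.

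Suppose instead that $x\ge2\kappa$. The coefficients of $\Omega$ are nonnegative, so $\log\Omega(e^t)$ is convex in $t$ and $\Omega(2x)/\Omega(x)$ is nondecreasing. Hence

$$\frac{\Omega(2x)}{\Omega(x)}\ge\frac{\Omega(4\kappa)}{\Omega(2\kappa)}\ge e^{2\kappa-16}.$$

In both cases $\Omega(x)\le e^{16}\{\Omega(2x)^{1/2}+e^{-2\kappa}\Omega(2x)\}$. Multiply by $e^{-\kappa}$, integrate at $x=x_y$, and use the Cauchy–Schwarz inequality and (15). This gives

$$H_1\le C\big\{(H_0H_2)^{1/2}+e^{-\kappa}H_2\big\}.\tag{16}$$

*Conclusion.* On the spheres with $k=1,2$, (7) and (14) give $\theta(f_z-f_0)=k\Lambda\theta(b)\{1+o(1)\}$ uniformly. Hence, if $\Lambda$ exceeds a fixed constant and $n$ is large,

$$1\le c\Lambda\le\theta(f_z)\le C\Lambda,\qquad\theta_s(f_z)\le C\Lambda N^\alpha.$$

So these densities and $f_0$ all belong to $\mathcal F(1,C_\Lambda n^{2\alpha/(2r+1)})$ for some constant $C_\Lambda$.

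Let $\beta$ be the worst-case relative bias of a statistic $T\ge0$ on that class, and suppose that $\beta<1$. Then $H_0\le2\theta(f_0)$, $H_2\le C\Lambda$ and $H_1\ge(1-\beta)c\Lambda$. By (16),

$$1-\beta\le C(\Lambda^{-1/2}+e^{-\kappa}).$$

The right side is at most $\epsilon$ if we choose first $\Lambda$ and then $n$ large enough. Neither choice depends on $T$. □

*Proof of Theorem 2.* Replacing $f$ by $f(\cdot/\sigma)/\sigma$ multiplies $\theta_a(f)$ by $\sigma^{-2a-1}$. Rescaling the statistics accordingly in Proposition 1a) gives

$$\mathcal B_n(0,M)=M^{(r+1)/(2s+1)}\mathcal B_n(0,1).\tag{17}$$

At $A=A_n$, both terms of $\tau$ in Lemma 2 have order $n^{-\gamma}$. This proves the assertion about $\hat g_{A_n}$ and, through (17), the upper bound.

For the lower bound, note that the absolute bias is at least the relative bias when $\theta(f)\ge1$. Lemma 3 with $\epsilon=1/2$ therefore gives $\mathcal B_n(0,C_{1/2}n^{2\alpha/(2r+1)})\ge1/2$ for large $n$. By (17), $\mathcal B_n(0,1)\ge cn^{-\gamma}$. □

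*Proof of Theorem 3.* By Theorem 2, for large $n$,

$$\mathcal R_n(M_n)\le\mathcal B_n(0,M_n)\le C\big(M_nn^{-2\alpha/(2r+1)}\big)^{(r+1)/(2s+1)},$$

which gives a). Part b) follows from Lemma 3, since $\mathcal R_n(M)$ is nondecreasing in $M$ and at most one. □

*Proof of Theorem 4.* a) Take $f_0$ from (D), and let $u^*=\sum_j\varepsilon_jb_j^*$ be as in the proof of Lemma 1, now with

$$N=\lceil C_1(n^2v)^{1/(2r+1)}\rceil,\qquad C_1\ge1.$$

Put $f_\varepsilon=f_0+au^*$ with $a=c_0N^{-s}$. For a small $c_0\le1$ independent of $N$, all these densities lie in $\mathcal F(m,M)$. Also, $\mathbb E_\varepsilon\theta(f_\varepsilon)-\theta(f_0)\ge ca^2N^r$.

The assumption on $v$ gives $N\ge n^{2/(4s+1)}$, so $n^2a^4/N\le1$. Write $e_j=\int(b_j^*)^2/f_0\le C/N$. The chi-square divergence of the mixture $\mathbb E_\varepsilon f_\varepsilon^{\otimes n}$ from $f_0^{\otimes n}$ equals

$$\mathbb E_\varepsilon\Big(1+a^2\sum_j\varepsilon_je_j\Big)^n-1\le\prod_j\cosh(na^2e_j)-1\le Cn^2a^4/N.$$

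Suppose an estimator has worst-case bias $\beta$ and variance at most $v$ under $f_0$. The Cauchy–Schwarz inequality, applied to the difference between its means under these two laws, gives

$$ca^2N^r-2\beta\le Cv^{1/2}na^2N^{-1/2}\le CC_1^{-r-1/2}a^2N^r.$$

For $C_1$ large enough this yields $\beta\ge cN^{-\alpha}$.

b) Since $A\le A_n$, Lemma 2 bounds the absolute bias by $CA^{-\alpha}$, which is the stated bound. The right side of (1) is a 1-Lipschitz function of $U_A$, so its variance is at most $\operatorname{Var}U_A$. Plancherel's identity gives $\|h\|_2^2\le C(1+A^{2r-2s})$. Together with (3) and (6), this gives

$$\operatorname{Var}U_A\le C\big(n^{-1}+n^{-1}A^{2r-2s}+n^{-2}A^{2r+1}\big).$$

As $A\ge n^{1/(2s+1)}$, the second term is at most the third. The first and third are at most $v$.

c) Put $v_0=n^{-2\alpha/(2s+1)}$, so that $(n^2v_0)^{1/(2r+1)}=A_n$.

If $s<r+1/2$, then $v=\max\{Cn^{-1},n^{-4\alpha/(4s+1)}\}=o(v_0)$ for every $C\ge1$. By a), a variance of order $O(n^{-1})$ then forces a worst-case bias of larger order than $n^{-\gamma}$. If $s\ge r+1/2$, then $v_0\le n^{-1}$, and b) applies with $v=n^{-1}$ and $A=A_n$.

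Finally, let $s\ge r+1/2$, let $L$ be Gaussian, and fix $f\in\mathcal F(0,M)$. By (2), both $\hat\theta(g)$ and its mean are strictly decreasing in $g$, so $g_{\rm BA}$ is unique. Take $g=xn^{-1/(r+3)}$ with $x>0$ fixed. We have

$$\mathbb E\hat\theta(g)=\frac{|L^{(r)}(0)|}{ng^{r+1}}+\frac{1-n^{-1}}{2\pi}\int t^re^{-g^2t^2/2}|\varphi_f(t)|^2dt.$$

Since $s\ge r/2+1$, dominated convergence gives

$$n^{2/(r+3)}\{\mathbb E\hat\theta(g)-\theta(f)\}\to\Delta(x):=|L^{(r)}(0)|x^{-r-1}-\tfrac12x^2\theta_{r/2+1}(f).$$

The variance calculation in b), applied to the Gaussian kernel, gives

$$\operatorname{Var}\hat\theta(g)=O(n^{-1}+n^{-2}g^{-2r-1})=o(n^{-4/(r+3)}).$$

Moreover $\gamma>1/2$, so $\hat\theta(\hat g_{A_n})-\theta(f)=O_p(n^{-1/2})=o_p(n^{-2/(r+3)})$. Hence $n^{2/(r+3)}\{\hat\theta(g)-\hat\theta(\hat g_{A_n})\}\to\Delta(x)$ in probability.

The function $\Delta$ is strictly decreasing, with a unique zero $x_0$. Using monotonicity on each side of $x_0$, we conclude that $n^{1/(r+3)}g_{\rm BA}\to x_0$ and that $n^{1/(r+3)}\hat g_{A_n}\to x_0$ in probability. □
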